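# Client Corruption through Multi-Armed Bandit Revisited: A Counterexample and a Short Proof of the Corrected Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (VFL), an adversary that chooses which clients to corrupt faces a multi-armed bandit problem. Yao, Li, Xue and Liu (2024) proposed Thompson sampling with empirical maximum reward (E-TS) for this problem. Their main theorem states a regret bound of $D\,\mathcal O(\log T)+(N-D)\,\mathcal O(1)$, where $D$ of the $N$ arms are competitive. We show that **this theorem is false as stated**, so it has no proof at full strength. E-TS has linear regret on a two-armed instance, and no algorithm attains the stated bound on all instances. We then give a short proof of a corrected theorem for the unchanged algorithm. The stated bound holds after adding $T$ times the probability of an explicit warm-up failure. In particular, it holds as written when the rewards of the best arm stay a fixed distance above every sub-optimal mean. The proof counts rounds along each sample path and uses no earlier regret theorem.

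## 1 Introduction

Vertical federated learning (VFL) makes predictions from features that are split among several clients. An adversary that controls a few client-server channels can disturb these predictions, and its success depends on which channels it picks. Yao et al. (2024) model this choice as a multi-armed bandit (MAB) problem. Their algorithm, E-TS, runs Thompson sampling (TS) only on arms whose largest observed rewards are high enough.

Their main theorem asserts that E-TS has expected regret $D\,\mathcal O(\log T)+(N-D)\,\mathcal O(1)$. The published argument, which is the only one we know, follows the scheme of Gupta et al. (2021). It derives a tail bound for the number of pulls of the best arm, uses it in several event decompositions, and then invokes the regret theorem of Agrawal & Goyal (2012). The tail bound is incorrect, because a best arm that is unlucky during the warm-up can be excluded forever.

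In this paper, we prove what survives. On every instance, the regret is at most the claimed bound plus a multiple of the number of rounds in which no optimal arm is eligible. On an explicit warm-up event, this number has bounded expectation. The key simplification is to replace the tail bound by one inequality, valid at all times on each sample path. It shows that a sub-optimal arm cannot remain the most pulled arm for long, so first moments suffice. The only tools are Hoeffding's lemma, the maximal inequality for supermartingales and a Gaussian integral.

We also show that a correction is unavoidable. With a warm-up of fixed length, E-TS has linear regret whenever every optimal arm can return a reward below the best sub-optimal mean. Neither a longer warm-up nor another algorithm restores the original statement.

## 2 Preliminaries

**VFL inference.** In each round, the adversary perturbs the embeddings sent by a fixed number of clients and observes its success rate on a batch of samples. Each subset of clients is an arm, and the success rate is the reward. The analysis needs nothing else about VFL.

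**Multi-armed bandit.** There are $N$ arms and $T$ rounds. The $n$-th pull of arm $k$ returns $X_{k,n}\in[0,1]$. These variables are independent, and those of arm $k$ have a common law with mean $\mu_k$. Arm 1 is optimal, and ties are allowed. Put $\Delta_k=\mu_1-\mu_k$, and let $\Delta$ be the smallest positive gap. (If there is none, the regret is zero.) Let $k(t)$ be the arm pulled in round $t$, and let $n_k(t)$ count the pulls of $k$ in the first $t$ rounds. The regret is $R(T)=\sum_k\Delta_kn_k(T)$.

**E-TS algorithm.** The empirical mean and the empirical maximum reward after $n$ pulls are
$$\hat\mu_{k,n}=\frac1n\sum_{i=1}^nX_{k,i},\qquad \hat\varphi_{k,n}=\frac1n\sum_{i=1}^n\max_{s\le i}X_{k,s}.$$
Note that $\hat\varphi_{k,n}\ge\hat\mu_{k,n}$, and that $\hat\varphi_{k,n}$ is nondecreasing in $n$. Write $\hat\mu_k(t)$ and $\hat\varphi_k(t)$ for the values at $n=n_k(t)$, with value $0$ before the first pull.

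> **Algorithm 1: E-TS (Yao et al., 2024).** In round $t$:
>
> 1. If $t\le t_0$ (the warm-up), set $\mathcal E^t=[N]$.
> 2. Otherwise, let $k^{emp}(t)$ maximize $\hat\mu_k(t-1)$ over $\mathcal S_t=\{k:n_k(t-1)\ge (t-1)/N\}$, and set $\mathcal E^t=\{k:\hat\varphi_k(t-1)\ge\hat\mu_{k^{emp}(t)}(t-1)\}$.
> 3. Draw independent standard Gaussians $Z_{k,t}$, and pull the arm of $\mathcal E^t$ that maximizes $\theta_k(t)=\hat\mu_k(t-1)+Z_{k,t}/\sqrt{n_k(t-1)+1}$.

We call the arms of $\mathcal E^t$ *eligible*. A most pulled arm always lies in $\mathcal S_t$, and $k^{emp}(t)$ is always eligible.

**Definition 1 (Competitive arm; Yao et al., 2024).** Arm $k$ is *competitive* if
$$\tilde\Delta_{k,1}=\frac1T\sum_{t=1}^T\mathbb E\Big[\max_{s\le t}X_{k,s}\Big]-\mu_1\ge0,$$
and *non-competitive* otherwise. The number of competitive arms is $D$.

Optimal arms are competitive, so $D\ge1$.

## 3 Problem Definition

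Yao et al. assume that the warm-up pulls every arm at least twice. Following their suggestion, we enforce this by starting with two passes through the arms. Our upper bounds allow any warm-up rule that meets the assumption. If the assumption is read instead as an event under a pure TS warm-up, the same proofs bound the expectations restricted to that event. We take $T>t_0$.

Under this assumption, their Theorem 1 claims that
$$\mathbb E[R(T)]\le D\,\mathcal O(\log T)+(N-D)\,\mathcal O(1).\tag{1}$$
As in their proof, the additive constants may depend on $N$, $t_0$, the gaps $\Delta_k$ and the margins $|\tilde\Delta_{k,1}|$ of the non-competitive arms. Our correction uses two further objects.

**Definition 2 (Excluded rounds and successful warm-up).** A round is *excluded* if no optimal arm is eligible in it. Let $Y$ be the number of excluded rounds up to $T$. For $\eta>0$, let
$$G_\eta=\{\hat\varphi_1(t_0)\ge\mu_1-\Delta+\eta\}.$$

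Thus $G_\eta$ says that arm 1 ends the warm-up with an empirical maximum reward at least $\eta$ above every sub-optimal mean.

## 4 Regret Analysis

We state one lemma for each kind of arm and then the corrected theorem. The inequalities for pulling times hold almost surely. Complete proofs are in Appendix A. The letter $c$ denotes an absolute constant, which may change between statements.

**Lemma 1 (Pulling times of non-competitive arms).** *Let $0<\gamma\le1$ and $\mathcal K=\{k:\tilde\Delta_{k,1}\le-\gamma\}$. There is a random variable $H\ge0$ such that*
$$\sum_{k\in\mathcal K}n_k(T)\le(2N+1)Y+H,\qquad \mathbb E[H]\le c\Big(Nt_0+\frac{N^2}{\gamma^2\Delta^4}\Big).$$

**Lemma 2 (Pulling times of a sub-optimal arm).** *There is a random variable $V\ge0$ with $\mathbb E[V]\le t_0+180N/\Delta^2$ such that, for every sub-optimal arm $k$ and all $1\le t\le T$,*
$$n_k(t)\le\frac{36\ln t}{\Delta_k^2}+V+Y.$$

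**Theorem 1 (Corrected upper bound on expected regret of E-TS).** *Let $\gamma$ be the smallest margin $|\tilde\Delta_{k,1}|$ of a non-competitive arm, or $1$ if there is no such arm. Put*
$$\Lambda=\sum_{\substack{k\text{ competitive}\\ \Delta_k>0}}\frac{36\ln T}{\Delta_k}+c\Big(Nt_0+\frac{N^2}{\gamma^2\Delta^4}\Big).$$
*On every instance and for every $\eta>0$,*
$$\Delta\,\mathbb E[Y]\le\mathbb E[R(T)]\le\Lambda+3N\,\mathbb E[Y],\qquad \mathbb E[R(T)\mathbf 1_{G_\eta}]\le\Lambda+\frac{3N^3}{\eta^2}.$$
*In particular, for fixed $\eta$,*
$$\mathbb E[R(T)]\le D\,\mathcal O(\log T)+(N-D)\,\mathcal O(1)+T\Pr(G_\eta^c).\tag{2}$$

*Proof sketch.* In all but $V+Y$ rounds, the winning sample is at least $\mu_1-\Delta/3$, the winner's empirical mean is not much above its true mean, and its Gaussian noise is at most $2\sqrt{\ln t}$. A sub-optimal arm can win such a round only while it has $\mathcal O(\log t)$ pulls, which gives Lemma 2. The most pulled arm has at least $t/N$ pulls, so it is optimal once $t$ exceeds $2N(V+Y)$ by a constant. Its empirical mean then keeps the non-competitive arms ineligible, which gives Lemma 1. Finally, on $G_\eta$ an excluded round requires a large deviation of a heavily sampled arm, and these deviations stop after a finite expected time. ∎

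**Corollary 1 (Cases in which the original bound holds).** *The bound (1) holds as written in each of the following cases.*

1. *For some $\eta>0$, the rewards of arm 1 are almost surely at least $\mu_1-\Delta+\eta$. The additive constant then also depends on $\eta$.*
2. *Each reward of arm 1 is the average of $B\ge(\ln T)/\Delta^2$ i.i.d. variables in $[0,1]$, as for a success rate on a large batch.*

*Moreover, on any instance, if the warm-up pulls every arm at least $m$ times, then $\Pr(G_{\Delta/2}^c)\le e^{-m\Delta^2/2}$.*

**Remark 1.** By Lemma 2 and the lower bound in Theorem 1, the expected regret is $\mathcal O(\log T)$ if and only if $\mathbb E[Y]$ is. The proof of Lemma 2 allows any nonempty sets $\mathcal E^t$ determined by the past. Taking $\mathcal E^t=[N]$ gives $Y=0$ and recovers the logarithmic regret of plain Gaussian TS after two initial passes.

## 5 Counterexamples

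We now show that the last term of (2) cannot be dropped. In Propositions 1 and 2, $t_0$ is fixed, and the warm-up consists of two passes followed by TS.

**Proposition 1 (Linear regret with two arms).** *Let arm 1 be Bernoulli$(3/4)$, and let arm 2 always pay $1/2$. For every $t_0\ge4$ there is $q>0$ such that $\mathbb E[R(T)]\ge q(T-2)/4$ for all $T>t_0$. For $t_0=4$, one can take $q=1/16$.*

*Proof.* Consider the event that the warm-up pulls arm 1 exactly twice and both rewards are $0$. Its probability $q$ does not depend on $T$. It is positive because TS gives each arm positive probability in every round.

On this event, let $t>t_0$ and suppose that arm 1 has not been pulled again before round $t$. Then $n_2(t-1)=t-3\ge(t-1)/2$, so $2\in\mathcal S_t$ and the eligibility threshold is $1/2$. Since $\hat\varphi_1(t-1)=0$, arm 1 is ineligible. By induction, arm 2 is pulled $T-2$ times, and each pull costs $1/4$. ∎

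The same proof applies to a pure TS warm-up conditioned on pulling each arm at least twice.

**Remark 2.** The example contradicts Lemmas 1 and 3 and Theorem 1 of Yao et al. (2024). Their Lemma 3 claims that $\Pr(n_1(t)<(t-1)/N)$ decays exponentially. Its proof applies their Fact 3, which requires a parameter $\delta$ to be at most $(N-1)/N$. The $\delta$ they define is at least $2(N-1)e^{-1/4}>1$, so this requirement never holds.

The next two results are proved in Appendix B.

**Proposition 2 (Linear regret in general).** *If $\Pr(X_{j,1}<\mu_1-\Delta)>0$ for every optimal arm $j$, then $\mathbb E[R(T)]=\Omega(T)$.*

Suppose that the best arm is unique, and let $b$ be the essential infimum of its rewards. Then (1) is true if $b>\mu_1-\Delta$, by Corollary 1, and false if $b<\mu_1-\Delta$. For the boundary case we have only the criterion of Remark 1.

**Proposition 3 (No algorithm attains the original bound).** *In instance $I_0$, arm 1 always pays $1/2$ and the other arms always pay $0$. For $2\le k\le N$, obtain $I_k$ by making arm $k$ Bernoulli$(3/4)$. Suppose that an algorithm, which may know $T$, has expected regret $\mathcal O(\log T)$ on each $I_k$. Then its expected regret on $I_0$ is at least $(N-1)(\ln T)/6$ for all large $T$.*

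On $I_0$ we have $D=1$, and all positive gaps and margins equal $1/2$. The coefficient of $\log T$ must therefore grow with $N$ even though $D$ does not. This applies in particular to E-TS with any schedule $t_0=t_0(T)$.

## 6 Related work

**Competitive arms.** The split into competitive and non-competitive arms comes from Gupta et al. (2021). They assume known bounds on conditional rewards, so one arm carries information about another and Proposition 3 does not apply. E-TS and Definition 1 are due to Yao et al. (2024). We know of no earlier correction of their theorem.

**Analysis of TS.** The comparison (3) below and its summation over the pulls of an optimal arm are due to Agrawal & Goyal (2013), who treat Gaussian sampling in Agrawal & Goyal (2017). Our split of the rounds also follows theirs, and we reprove what we use. Exponential moments of a squared estimation error appear in Bubeck & Liu (2013). Last deviation times are a standard device (Lattimore & Szepesvári, 2020), and arguments through the most pulled arm appear in Chan (2020). Kaufmann et al. (2012) and Gupta et al. (2021) control the pulls of the best arm by tail estimates, which Lemma 2 lets us avoid.

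**Failure of greedy rules.** Losing the best arm after a few zero rewards is a classical failure of the greedy algorithm, and Proposition 1 transfers it to E-TS. Banihashem et al. (2023) study such failures in general, and their upper bounds also contain a term linear in $T$. Slivkins et al. (2025) characterize them in structured bandits. Proposition 3 is an elementary case of the change-of-measure argument of Lai & Robbins (1985).

## 7 Conclusion

The regret bound stated for E-TS is false in general, because the warm-up can exclude the best arm permanently. It becomes true once that event is paid for, and a pathwise count of rounds proves this directly. For a unique best arm, apart from one boundary case, the lowest possible reward of that arm decides whether the original bound holds.

## References

- S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*, 2012.
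- S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013. arXiv:1209.3353.
- S. Agrawal and N. Goyal. Near-optimal regret bounds for Thompson sampling. *Journal of the ACM*, 2017.
- K. Banihashem, M. Hajiaghayi, S. Shin and A. Slivkins. Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425, 2023.
- S. Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson sampling. arXiv:1304.5758, 2013.
- H. P. Chan. The multi-armed bandit problem: An efficient nonparametric solution. *Annals of Statistics*, 2020. arXiv:1703.08285.
- S. Gupta, S. Chaudhari, G. Joshi and O. Yağan. Multi-armed bandits with correlated arms. *IEEE Transactions on Information Theory*, 2021. arXiv:1911.03959.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
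- E. Kaufmann, N. Korda and R. Munos. Thompson sampling: An asymptotically optimal finite time analysis. arXiv:1205.4217, 2012.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- A. Slivkins, Y. Xu and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010, 2025.
- D. Yao, S. Li, Y. Xue and J. Liu. Constructing adversarial examples for vertical federated learning: Optimal client corruption through multi-armed bandit. *ICLR*, 2024. arXiv:2408.04310.

# Appendix

## A Proofs in Section Regret Analysis

We need two standard facts and one definition.

**Fact 1 (Hoeffding, 1963).** If $X\in[0,1]$, then $\mathbb E[e^{\lambda(X-\mathbb EX)}]\le e^{\lambda^2/8}$ for all real $\lambda$.

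It follows that $\exp(\pm4\eta n(\hat\mu_{k,n}-\mu_k)-2n\eta^2)$ is a nonnegative supermartingale starting at $1$. Such a process ever reaches a level $u$ with probability at most $1/u$. Hence, for either sign,
$$\Pr\big(\exists n\ge m:\ \pm(\hat\mu_{k,n}-\mu_k)\ge\eta\big)\le e^{-2m\eta^2}.$$
Let $L_k(\eta)$ be the last $n\ge1$ with $|\hat\mu_{k,n}-\mu_k|\ge\eta$, or $0$ if there is none. Put $L(\eta)=\sum_kL_k(\eta)$. Summing over $m\ge1$ gives $\mathbb E[L(\eta)]\le N/\eta^2$.

**Fact 2 (Gaussian tails).** Let $\Phi$ be the standard Gaussian distribution function. For $u\ge0$,
$$\tfrac13e^{-u^2}\le\Phi(-u)\le\tfrac12e^{-u^2/2}.$$
To see this, insert $u^2+s^2\le(u+s)^2\le2u^2+2s^2$ into $\Phi(-u)=(2\pi)^{-1/2}\int_0^\infty e^{-(u+s)^2/2}\,ds$.

**Definition 3 (Ordinary round).** Put $\varepsilon=\Delta/3$. A round $t>t_0$ is *ordinary* if the pulled arm $k=k(t)$ satisfies
$$\text{(a) }\ \theta_k(t)>\mu_1-\varepsilon,\qquad\text{(b) }\ \hat\mu_k(t-1)<\mu_k+\varepsilon,\qquad\text{(c) }\ Z_{k,t}\le2\sqrt{\ln t}.$$
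Let $V$ be the number of rounds in $[T]$ that are neither ordinary nor excluded. Thus at most $V+Y$ rounds are not ordinary.

**Lemma 3.** $\mathbb E[V]\le t_0+180N/\Delta^2$.

*Proof.* The warm-up contributes $t_0$. Different pulls of arm $k$ have different values of $n_k(t-1)$, so (b) fails at most $L(\varepsilon)$ times. By Fact 2, the expected number of failures of (c) is at most $N\sum_t1/(2t^2)\le N$.

For (a), fix an optimal arm $j$. Let $W_j$ count the rounds after the warm-up in which $j$ is eligible and (a) fails. For $n\ge2$, put
$$a=\varepsilon\sqrt{n+1},\qquad d=(\mu_1-\hat\mu_{j,n})\sqrt{n+1},\qquad\rho_n=\frac{\Phi(d-a)}{\Phi(a-d)}.$$
Condition on the history $\mathcal F_{t-1}$, and suppose that $j\in\mathcal E^t$ and $n_j(t-1)=n$. Then $\theta_j(t)>\mu_1-\varepsilon$ has probability $\Phi(a-d)$. Let $q$ be the probability that all other eligible samples are at most $\mu_1-\varepsilon$. By independence, (a) fails with probability $q\,\Phi(d-a)$, while $j$ is pulled with probability at least $q\,\Phi(a-d)$. Therefore
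$$\Pr\big(j\in\mathcal E^t,\ \text{(a) fails}\mid\mathcal F_{t-1}\big)\le\rho_{n_j(t-1)}\Pr\big(k(t)=j\mid\mathcal F_{t-1}\big).\tag{3}$$
Each value of $n_j(t-1)$ occurs at most once among the rounds with $k(t)=j$. Summing (3) over $t>t_0$ thus gives $\mathbb E[W_j]\le\sum_{n\ge2}\mathbb E[\rho_n]$.

We claim that $\rho_n\le3e^{d^2-a^2/3}$.

- If $d\le a$, Fact 2 gives $\rho_n\le e^{-(a-d)^2/2}$, and $(a-d)^2/2+d^2\ge a^2/3$.
- If $d>a$, it gives $\rho_n\le3e^{(d-a)^2}\le3e^{d^2-a^2}$.

Let $Z$ be an independent standard Gaussian. Applying Fact 1 conditionally on $Z$ and using $n\ge2$,
$$\mathbb E[e^{d^2}]=\mathbb E[e^{\sqrt2Zd}]\le\mathbb E[e^{Z^2(n+1)/(4n)}]\le\mathbb E[e^{3Z^2/8}]=2.$$
Hence $\mathbb E[W_j]\le6\sum_{n\ge2}e^{-(n+1)\varepsilon^2/3}\le18/\varepsilon^2$.

Every round that is not excluded has an eligible optimal arm. Adding the contributions gives
$$\mathbb E[V]\le t_0+\frac N{\varepsilon^2}+N+\frac{18N}{\varepsilon^2}\le t_0+\frac{180N}{\Delta^2}.\qquad∎$$

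**Lemma 4.** $\mathbb E[Y\mathbf 1_{G_\eta}]\le N^2/\eta^2$.

*Proof.* Suppose that $G_\eta$ holds and round $t+1$ is excluded, so that $t\ge t_0$. The arm $k=k^{emp}(t+1)$ is eligible, and hence sub-optimal. Since arm 1 is ineligible,
$$\hat\mu_k(t)>\hat\varphi_1(t)\ge\hat\varphi_1(t_0)\ge\mu_k+\eta.$$
Thus $t/N\le n_k(t)\le L(\eta)$. It follows that $Y\le NL(\eta)$ on $G_\eta$. ∎

**Proof of Lemma 2.** Suppose that a sub-optimal arm $k$ is pulled in an ordinary round $s$. Then $n_k(s)=n_k(s-1)+1$, and (a)–(c) give
$$\mu_1-\varepsilon<\mu_k+\varepsilon+2\sqrt{\ln s/n_k(s)}.$$
Since $\Delta_k-2\varepsilon\ge\Delta_k/3$, this implies
$$n_k(s)<36\ln s/\Delta_k^2.\tag{4}$$
So at most $36\ln t/\Delta_k^2$ pulls of $k$ up to time $t$ occur in ordinary rounds. At most $V+Y$ occur in other rounds, and Lemma 3 bounds $\mathbb E[V]$. ∎

**Proof of Lemma 1.** Assume $\mathcal K\ne\emptyset$, so that $\gamma\le\mu_1$. Put
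$$x=\mu_1-\gamma/2\in(0,1),\qquad\ell=36\ln T/\Delta^2,\qquad A=36N/\Delta^2.$$
The arms of $\mathcal K$ are sub-optimal. By (4), every ordinary pull of such an arm is among its first $\lfloor\ell\rfloor$ pulls. Call an arm of $\mathcal K$ *lucky* if one of its first $\lfloor\ell\rfloor$ rewards exceeds $x$. Let $J$ be the number of lucky arms.

*Lucky arms.* These have at most $\ell J$ ordinary pulls in total. For $k\in\mathcal K$, let $p=\Pr(X_{k,1}>x)$. The expected maximum of $t$ rewards is at least $x(1-(1-p)^t)\ge x-(1-p)^t$. If $p>0$, averaging over $t\le T$ gives $\mu_1-\gamma\ge x-1/(pT)$. Hence $p\le2/(\gamma T)$. A union bound and $\ln^2T\le T$ now give
$$\mathbb E[\ell J]\le\frac{2N\ell^2}{\gamma T}\le\frac{2\cdot36^2N}{\gamma\Delta^4}.$$

*Other arms.* Suppose that an arm $k\in\mathcal K$ that is not lucky is pulled in an ordinary round $t+1$. Let $j$ be a most pulled arm after $t$ rounds. Then $n_j(t)\ge t/N$, so $j\in\mathcal S_{t+1}$. Since $k$ is eligible,
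$$\hat\mu_j(t)\le\hat\varphi_k(t)\le x.$$
If $j$ is optimal, this forces $t\le Nn_j(t)\le NL(\gamma/2)$. If $j$ is sub-optimal, Lemma 2 and $\ln t\le\sqrt t$ give
$$t\le N(V+Y)+A\sqrt t\le N(V+Y)+\frac{t+A^2}2.$$
In both cases $1\le t\le2N(V+Y)+A^2+NL(\gamma/2)$, which also bounds the number of such rounds.

Adding the rounds that are not ordinary, of which there are at most $V+Y$, proves the inequality with
$$H=(2N+1)V+A^2+NL(\gamma/2)+\ell J.$$
The bound on $\mathbb E[H]$ follows from Lemma 3, the bound $\mathbb E[L(\gamma/2)]\le4N/\gamma^2$ and the estimate of $\mathbb E[\ell J]$. ∎

**Proof of Theorem 1.** Every excluded round costs at least $\Delta$, so $R(T)\ge\Delta Y$. For the upper bounds, apply Lemma 1 to the non-competitive arms. Apply Lemma 2 to the competitive sub-optimal arms, of which there are at most $N-1$. Since all gaps are at most $1$,
$$R(T)\le\sum_{\substack{k\text{ competitive}\\ \Delta_k>0}}\frac{36\ln T}{\Delta_k}+(N-1)V+H+3NY.$$
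Taking expectations gives the first upper bound. Multiplying by $\mathbf 1_{G_\eta}$ and using Lemma 4 gives the second. Finally, $R(T)\le T$ on $G_\eta^c$, which gives (2). When $D=N$, the constant is absorbed in the logarithmic term. ∎

**Proof of Corollary 1.** In case 1, $G_\eta$ holds almost surely. For the other claims, suppose that the warm-up pulls arm 1 at least $m$ times and that each reward averages $B$ i.i.d. variables. Then $\hat\varphi_1(t_0)\ge\hat\varphi_{1,m}\ge\hat\mu_{1,m}$, and the last quantity averages $mB$ such variables. The tail bound after Fact 1 gives
$$\Pr(G_{\Delta/2}^c)\le e^{-mB\Delta^2/2}.$$
In case 2, take $m=2$, so that $T\Pr(G_{\Delta/2}^c)\le1$. For the last claim, take $B=1$. ∎

## B Proofs in Section Counterexamples

**Fact 3 (Change of measure).** Obtain an instance $P'$ from an instance $P$ by conditioning the reward laws of $r$ arms, each on a set of probability at least $\pi>0$. Let $U$ be the total number of pulls of these arms in $T$ rounds. For any algorithm and any integer $m\ge0$,
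$$P(U\le m)\ge\pi^{rm}P'(U\le m).$$
Indeed, the event $\{U\le m\}$ depends on the altered arms only through their first $m$ rewards. Under $P$, these $rm$ rewards all fall in the given sets with probability at least $\pi^{rm}$. Conditionally on this, they have the same law as under $P'$.

**Proof of Proposition 2.** Choose $x<\mu_1-\Delta$ and $\pi>0$ such that $\Pr(X_{j,1}\le x)\ge\pi$ for every optimal arm $j$. Form $P'$ by conditioning these arms on $[0,x]$, and let $U$ count their pulls.

Take an arm $i$ with mean $\mu_1-\Delta$. Under $P'$, it is optimal, and the altered arms are non-competitive with margin at least $\mu_i-x$ at every horizon. The event $F=\{X_{i,1}\ge\mu_i\}$ has positive probability and implies $\hat\varphi_i(t_0)\ge\mu_i$. It is therefore contained in the event $G_\eta$ of the new instance, with $i$ in the role of arm 1 and $\eta$ the new smallest positive gap.

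Lemma 1 with $\gamma=\mu_i-x$ and Lemma 4 bound $\mathbb E'[U\mathbf 1_F]$ uniformly in $T$. By Markov's inequality, some integer $m$ independent of $T$ satisfies $P'(U\le m)\ge P'(F)/2$. On the original instance, Fact 3 now gives, for $T>\max(m,t_0)$,
$$\mathbb E[R(T)]\ge\tfrac12\pi^{Nm}P'(F)\,\Delta\,(T-m).\qquad∎$$

**Proof of Proposition 3.** Fix $k\ge2$ and put $m=\lfloor2\,\mathbb E_{I_0}[n_k(T)]\rfloor$. By Markov's inequality, $n_k(T)\le m$ has probability at least $1/2$ under $I_0$. The instance $I_0$ arises from $I_k$ by conditioning arm $k$ on the reward $0$, which has probability $1/4$. In $I_k$, every other arm has gap at least $1/4$. Fact 3 therefore gives
$$\mathbb E_{I_k}[R(T)]\ge4^{-m}(T-m)/8.$$
If $T$ is large and $m\le\frac23\ln T$, the right side is at least $T^{0.07}/16$, which contradicts the logarithmic regret on $I_k$. Hence $\mathbb E_{I_0}[n_k(T)]\ge\frac13\ln T$ for all large $T$. Each of the $N-1$ sub-optimal arms of $I_0$ has gap $1/2$, and summing over them completes the proof. ∎
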